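# How many leaves does it take to recover a particle system from its ancestral process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary systems of $N$ weighted particles with multinomial resampling, on a finite state space and with a positive mutation kernel. We observe the genealogical tree of $n$ particles, including the generations of its mergers, but no position and no weight. We show that two fixed models either have the same ancestral process for all $n$ and $N$, or can be told apart with vanishing error exactly when $n/N^{1-1/\kappa}\to\infty$. Here $\kappa$ is an explicit positive integer, and every value occurs. For generic models with a known number $d$ of states, the normalised potential and the kernel can be recovered from one tree, up to a relabelling of the states. On compact sets of such models with non-empty interior, consistent recovery is possible if and only if $n\gg N^{1/2}$ when $d=2$, and $n\gg N^{2/3}$ when $d\ge3$.

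## 1. Introduction

### 1.1. Description of the problem

Interacting particle systems (IPS) that alternate selection and mutation underlie sequential Monte Carlo methods [DM04]. They are also the Wright–Fisher models of population genetics. Each particle has a parent, so a sample of particles has a genealogical tree. A formula for the transitions of this tree was stated in [Möh98] for independent generations and used in [KJJS20] for IPS. Rubenthaler [Rub23] showed that it can fail when positions are inherited. The reason is that the descendants of a particle say something about its position, and hence about its parent.

We turn this observation around. If the tree carries information on the hidden positions, how much of the model can be read from it, and how many leaves are needed?

With a fixed number of leaves, little remains: under mixing assumptions the tree converges, after a time change, to Kingman's coalescent [KJJS24]. We let the number of leaves grow with the number $N$ of particles. For finite state spaces and positive kernels, the critical sample size for separating two models is always one of
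$$1,\quad N^{1/2},\quad N^{2/3},\quad N^{3/4},\quad\dots$$
unless their ancestral processes are identical. The third of these scales already determines a generic model with a known number of states, however large that number is.

### 1.2. Description of the mathematical model

A *model* $\theta=(E,K,g)$ consists of a state space $E$, a Markov kernel $K$ and a potential $g$. All our models satisfy the following assumption.

**Hypothesis 1.** The set $E$ is finite, $g(x)>0$ and $K(x,y)>0$ for all $x,y$, and none of these depends on $N$.

In each generation, each of the $N$ new particles independently picks a parent with probability proportional to the parent's potential. It then draws its position from $K(x,\cdot)$, where $x$ is the parent's position. The positions form an irreducible aperiodic chain on $E^N$, and we take the system in its stationary regime. Hypothesis 1 covers the two-state example of [Rub23] once mutations are allowed, but not the identity kernel itself.

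Several earlier works are related to our question. For fixed samples, rapidly mixing hidden types affect the limiting tree only through its time scale [NK02]. Large samples from the neutral Wright–Fisher model are compared with Kingman's coalescent in [BCS14, MV18]. There, simultaneous mergers appear near $n=N^{1/3}$ and triple mergers near $n=N^{1/2}$. Fitness is inferred from tree shapes in [NRS14]. The closest result on the inverse problem is [DAR22], which proves generic identifiability of a multitype pure-birth process from trees whose types are hidden. That model has no interaction, and the result gives no sample-size threshold. Our main work is the proof that *no* statistic succeeds below the threshold. It starts, as does [KJJS24], by conditioning on the positions.

Section 2 introduces the moments that define $\kappa$. Section 3 contains the main results, Theorem 3.1 and Corollaries 3.2 and 3.3. The probabilistic estimates are in the Appendix.

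We write $[n]=\{1,\dots,n\}$ and $(x)_b=x(x-1)\cdots(x-b+1)$. The supremum norm is $|\cdot|$, and the total variation distance $d_{TV}$ takes values in $[0,1]$. The constants $c,C>0$ change from line to line. They depend only on the models and on trees or integers that have been fixed. Estimates hold for $N$ large enough.

## 2. The genealogical process and its moments

We count time backwards, so that generation $t$ contains the parents of generation $t-1$. The *leaves* are the particles $1,\dots,n$ of generation $0$. Two leaves lie in the same block of the partition $G_t^{(n,N)}$ if they have the same ancestor in generation $t$. We observe $G^{(n,N)}=(G^{(n,N)}_t)_{t\ge0}$, whose law is denoted by $P^\theta_{n,N}$. The number $N$ is known.

Set $Q(x,y)=g(x)K(x,y)$. Multiplying $g$ by a constant does not change the IPS, so we normalise the Perron root of $Q$ to be $1$. We identify $\theta$ with $Q$, since $g=Q1$. Let the probability measure $\eta$ and the function $h>0$ satisfy
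$$\eta Q=\eta,\qquad Qh=h,\qquad \eta(h)=1.$$

A *tree of height $t$* is a finite rooted tree whose leaves are all at distance $t$ from the root. Vertices with one child are allowed. For a function $\varphi$ on $E$, set $f_\tau[\varphi]=\varphi$ if $\tau$ has height $0$. Otherwise set
$$f_\tau[\varphi]=\prod_i Qf_{\tau^i}[\varphi],$$
where the $\tau^i$ are the subtrees rooted at the children of the root. Define
$$M(\tau)=\eta(f_\tau[1]),\qquad M^\infty(\tau)=\eta(f_\tau[h]).$$
Let $\tau_s$ be obtained by prolonging every leaf of $\tau$ by a path of length $s$. Then $M(\tau_s)=\eta(f_\tau[Q^s1])\to M^\infty(\tau)$ as $s\to\infty$.

The *moments of order $k$* are the numbers $M(\tau)$ for trees with $k$ leaves, together with the numbers $M^\infty(\tau)$ for trees with $k+1$ leaves. For two models we set
$$\kappa(\theta,\theta')=\inf\{k\ge1:\ \text{some moment of order $k$ differs between $\theta$ and $\theta'$}\}.$$

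Since $\eta Q=\eta$, deleting a root that has only one child changes no moment. Apart from the constant $1$, the only moment of order $1$ is therefore $\eta(h^2)$. Put
$$S_j(t)=\eta\big((Q^t1)^j\big),\qquad B(t)=\eta\big(h\,Q^t(h^2)\big).$$
The moments of order $2$ are the $S_2(t)$ for $t\ge1$ and the $B(t)$ for $t\geq0$. The $S_3(t)$, $t\ge 1$, are among those of order $3$.

**Lemma 2.1.** *Let $\mathfrak m$ be a moment of order $k$, and suppose that $n/N^{1-1/k}\to\infty$. There is a function $\widehat{\mathfrak m}$ of $G^{(n,N)}$ and $N$ which, under every model $\theta$, converges in probability to $\mathfrak m(\theta)$.*

The proof is in Section 4.2.

We say that $\theta$ *lumps onto* $\bar\theta$ if there is a surjection $\pi:E\to\bar E$ such that $Q(x,\pi^{-1}(y))=\bar Q(\pi(x),y)$ for all $x\in E$ and $y\in\bar E$. The images of the particles under $\pi$ then form the IPS of $\bar\theta$, with the same genealogy.

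We say that $\theta$ is *without inheritance* if $K(x,\cdot)$ does not depend on $x$, that is, if $Qf=\eta(f)h$ for all $f$. The vectors of parental indices are then exchangeable and independent across generations. The transition formula of [Möh98] is exact for such models.

## 3. Thresholds for the sample size

### 3.1. The moments in a simple case

Suppose that $E$ has two points and that $g$ is not constant, so that $h$ is not constant. If $\lambda$ is the second eigenvalue of $Q$, then
$$Qf=\eta(f)h+\lambda\,(f-\eta(f)h).$$
Hence
$$B(t)=\eta(h^2)^2+\lambda^t\big(\eta(h^3)-\eta(h^2)^2\big).$$
The bracket is positive, by the Cauchy–Schwarz inequality and $\eta(h)=1$.

A law on two points is determined by its first three moments. So $\eta(h^2)$ and $B(0)=\eta(h^3)$ determine $(\eta,h)$ up to relabelling, and $B(1)$ then gives $\lambda$. Thus the moments of order at most $2$ determine the model among two-state models. Order $1$ does not suffice: changing $\lambda$ slightly, with $\eta$ and $h$ fixed, gives a model $\theta'$ with $\kappa(\theta,\theta')=2$.

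### 3.2. Idea of the proof

A lineage forgets its position in a few generations. The information on the model should therefore lie in *clusters*, which are groups of mergers close to each other in the tree.

Next to the leaves, there are about $n^k/N^{k-1}$ clusters that join $k$ lineages, and their frequencies are governed by $M$. The number of lineages then stays of order $n$ for about $N/n$ generations. This period produces about $(N/n)\,n^{k+1}/N^k=n^k/N^{k-1}$ clusters that join $k+1$ lineages, governed by $M^\infty$. This explains the definition of the order.

This count does not show that smaller samples are useless. Each lineage is influenced by all the others, which changes every merger probability by a relative amount of order $n/N$. Over $n$ mergers, such a change can become visible as soon as $n\gg N^{2/3}$. We shall describe this influence to all orders in $n/N$, and show that each of its terms is itself determined by moments of low enough order.

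### 3.3. Main result

**Theorem 3.1.** *Let $\theta$ and $\theta'$ satisfy Hypothesis 1, possibly on different state spaces, and let $\kappa=\kappa(\theta,\theta')$.*

*(i) If $\kappa=\infty$, the two models lump onto a common model, and $P^\theta_{n,N}=P^{\theta'}_{n,N}$ for all $n\le N$.*

*(ii) Suppose that $\kappa<\infty$. Let $2\le n=n(N)\le N$ and $\beta_N=n^\kappa/N^{\kappa-1}$. Then*
$$d_{TV}(P^\theta_{n,N},P^{\theta'}_{n,N})\to1\quad\text{if and only if}\quad\beta_N\to\infty.$$
*If $\beta_N$ is bounded, then*
$$d_{TV}(P^\theta_{n,N},P^{\theta'}_{n,N})\le\sqrt{1-e^{-C\beta_N}}+o(1).\tag{3.1}$$
*In particular, the distance tends to $0$ if $n=o(N^{1-1/\kappa})$.*

*Proof.* (i) We use colour refinement, as in the study of tree homomorphism counts [Dvo10]. Let $\widehat Q=Q\oplus Q'$ act on the disjoint union $E\sqcup E'$. Let $\mathcal F_t$ be the span of the functions $f_\tau[1]$, computed with $\widehat Q$, over the trees of height $t$.

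The space $\mathcal F_0$ consists of the constants, and $\mathcal F_{t+1}$ is the algebra generated by $\widehat Q\mathcal F_t$. An algebra of functions on a finite set that contains a positive function contains the constants. So $\mathcal F_0\subset\mathcal F_1$, and by induction the $\mathcal F_t$ increase. Their union $\mathcal F$ is a unital algebra, so it is spanned by the indicators of the blocks of a partition. Since $\widehat Q\mathcal F\subset\mathcal F$, for any blocks $A,A'$ the number $\bar Q(A,A')=\widehat Q(x,A')$ does not depend on $x\in A$.

As $\kappa=\infty$, the measures $\eta$ and $\eta'$ agree on $\mathcal F$. Every block therefore meets both $E$ and $E'$, and both models lump onto $\bar Q$.

(ii) If $\beta_N\to\infty$, apply Lemma 2.1 to a moment of order $\kappa$ that differs between the models. This gives a test whose two error probabilities tend to $0$. Equation (3.1) is proved in Section 4.3. If $\beta_N\not\to\infty$, we apply it along a subsequence on which $\beta_N$ is bounded. ∎

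Let $\mathcal M_d$ be the set of models on $[d]$. It is a connected real-analytic manifold of dimension $d^2-1$, on which $\eta$ and $h$ are analytic.

**Corollary 3.2.** *For every $d\ge2$ there is an open set $\mathcal M_d^*\subset\mathcal M_d$ of full measure with the following property. Let $\Theta\subset\mathcal M_d^*$ be compact with non-empty interior. An estimator based on $G^{(n,N)}$ that is consistent at every $\theta\in\Theta$, up to a relabelling of the states, exists if and only if*
$$n/N^{1/2}\to\infty\quad(d=2),\qquad\qquad n/N^{2/3}\to\infty\quad(d\ge3).$$

*Proof.* Let $k=\min(d,3)$. It is enough to find $\mathcal M_d^*$ such that every $\theta\in\mathcal M_d^*$ has two properties.

* (a) Any $\theta'\in\mathcal M_d$ with $\kappa(\theta,\theta')>k$ is a relabelling of $\theta$.
* (b) Every neighbourhood of $\theta$ contains a model $\theta'$ with $\kappa(\theta,\theta')=k$.

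Indeed, (b) and Theorem 3.1 give necessity. For sufficiency, list the moments of order at most $k$ as $\mathfrak m_1,\mathfrak m_2,\dots$, and let $\widehat\theta$ minimise over $\Theta$ the continuous function
$$\sum_i2^{-i}\min\big(1,|\widehat{\mathfrak m}_i-\mathfrak m_i(\cdot)|\big).$$
By Lemma 2.1, $\mathfrak m_i(\widehat\theta)\to\mathfrak m_i(\theta)$ in probability for each $i$. Compactness and (a) give consistency.

For $d=2$, Section 3.1 proves (a) and (b) whenever $g$ is not constant. From now on $d\ge3$.

*The generic set.* Let $\lambda_1=1,\lambda_2,\dots,\lambda_d$ be the eigenvalues of $Q$. We first require:

(G1) the products $\lambda_i\lambda_j\lambda_l$, $i\le j\le l$, are pairwise distinct.

The eigenvalues are then distinct and non-zero, and so are the products $\lambda_i\lambda_j$, $i\le j$. Write $1=\sum_i\phi_i$ with $Q\phi_i=\lambda_i\phi_i$ and $\phi_i\in\mathbb C^d$. Then
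$$S_2(t)=\sum_{i,j}\eta(\phi_i\phi_j)(\lambda_i\lambda_j)^t,\qquad S_3(t)=\sum_{i,j,l}\eta(\phi_i\phi_j\phi_l)(\lambda_i\lambda_j\lambda_l)^t.\tag{3.2}$$
We also require:

(G2) $\eta(\phi_i\phi_j)\ne0$ for all $i,j$.

In particular the $\phi_i$ form a basis. Condition (G1) says that a symmetric polynomial in the eigenvalues does not vanish. Under (G1), condition (G2) says that the Hankel determinant $\det(S_2(i+j))_{0\le i,j<d(d+1)/2}$ does not vanish. Both functions are analytic. So the conditions define an open set of full measure, provided that one model satisfies them.

To find one, take $\eta$ uniform and a real basis $\phi_2,\dots,\phi_d$ of $\ker\eta$ with all $\eta(\phi_i\phi_j)>0$. Scale it so that $\phi_1=1-\sum_{i\ge2}\phi_i>0$. Then $\eta(\phi_1\phi_i)<0$ for $i\ge2$, so (G2) holds. Choose small $\lambda_2,\dots,\lambda_d$ satisfying (G1). The resulting matrix is close to $f\mapsto\eta(f)\phi_1$, hence positive.

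*Proof of (a).* Primes refer to $\theta'$. For large $t$, $S_2'(t)$ is a combination of the $(\lambda_i'\lambda_j')^t$ with coefficients polynomial in $t$. As $S_2=S_2'$, the $d(d+1)/2$ distinct numbers $\lambda_i\lambda_j$ all occur among the $\lambda_i'\lambda_j'$. The two lists therefore coincide.

Put $q_t=\operatorname{tr}Q^t>0$. Summing the $t$-th powers of the two lists gives $q_t^2+q_{2t}=(q_t')^2+q'_{2t}$, so
$$|q_{2t}-q_{2t}'|=(q_t+q_t')\,|q_t-q_t'|.$$
Both $q_t$ and $q_t'$ tend to $1$. If $q_t\neq q_t'$ for some $t$, the differences along $t,2t,4t,\dots$ would never vanish and would eventually increase, which is impossible. So $Q$ and $Q'$ have the same eigenvalues.

We may now write $1=\sum_i\phi_i'$ with $Q'\phi_i'=\lambda_i\phi_i'$. Let $J$ be the linear map sending $\phi_i$ to $\phi_i'$. By (3.2) and (G1),
$$\eta'(Jf_1\,Jf_2)=\eta(f_1f_2),\qquad\eta'(Jf_1\,Jf_2\,Jf_3)=\eta(f_1f_2f_3).$$
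The first identity shows that $J$ is invertible. Together they give $J(f_1f_2)=Jf_1\,Jf_2$. Thus $J$ is an automorphism of the algebra $\mathbb C^d$, that is, a permutation of the coordinates. Since $JQ=Q'J$, this proves (a). (Recovering hidden states from third moments is a classical idea; see [Cha96, AMR09].)

*Proof of (b).* Let $\chi(X)=\det(X-Q)/(X-1)$ and $e_i=Q^i(Q1-1)$. Let $\Xi(\theta)$ list the $d-1$ non-leading coefficients of $\chi$, the numbers $\eta(e_ie_j)$ for $0\le i\le j\le d-2$, and $B(0),\dots,B(d-2)$.

The operator $\chi(Q)$ vanishes on $\ker\eta$, which contains the $e_i$. So $\Xi$ determines all the $\eta(e_ie_j)$. It then determines $S_2(t)=1+\sum_{i,j<t}\eta(e_ie_j)$ and its limit $\eta(h^2)$. It also determines $B$, because
$$B(t)-\eta(h^2)^2=\eta\big(h\,Q^t(h^2-\eta(h^2)h)\big)$$
satisfies the linear recurrence with characteristic polynomial $\chi$. Hence $\Xi$ determines all moments of order at most $2$.

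Let $\mathcal M_d^*$ be the set where (G1) and (G2) hold and the rank of the analytic map $\Xi$ takes its largest value. It is open and has full measure. By the constant rank theorem, the fibre of $\Xi$ through $\theta\in\mathcal M_d^*$ is locally a manifold of dimension at least
$$d^2-1-2(d-1)-\frac{d(d-1)}2=\frac{(d-1)(d-2)}2\ge1.$$
Only finitely many of its points are relabellings of $\theta$. By (a), all the others have $\kappa(\theta,\theta')=3$. ∎

The proof shows that, for generic models with $d\ge3$ states, the moments visible at $n\gg N^{1/2}$ determine the spectrum of $Q$ but not $Q$.

Our last result returns to [Rub23]. Inheritance can remain invisible up to any of the thresholds $N^{1-1/k}$.

**Corollary 3.3.** *For every $k\ge2$ there are a model $\theta$ with $k+1$ states and a model $\theta^\circ$ without inheritance such that $\kappa(\theta,\theta^\circ)=k$. In particular $d_{TV}(P^\theta_{n,N},P^{\theta^\circ}_{n,N})\to0$ if $n=o(N^{1-1/k})$. If instead $n/N^{1-1/k}\to\infty$, then $d_{TV}(P^\theta_{n,N},P^{\theta'}_{n,N})\to1$ for every $\theta'$ without inheritance.*

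*Proof.* Take $\eta$ uniform on $[k+1]$, and $h$ positive and injective with $\eta(h)=1$. By Vandermonde's determinant, there is a function $\psi$ with $\eta(\psi h^j)=0$ for $0\le j<k$ and $\eta(\psi h^k)=1$. For small $\gamma>0$, the matrices
$$Q^\circ f=\eta(f)h,\qquad Qf=\eta(f)h+\gamma\,\eta(\psi f)\,(h-1)$$
are positive. Both preserve $\eta$ and send $1$ and $h$ to $h$, so $M=M^\infty$ in both models.

Consider a tree with at most $k$ leaves whose root has at least two children. Every other vertex has fewer than $k$ children. As $Qh^j=Q^\circ h^j=\eta(h^j)h$ for $j<k$, this tree has the same moment in both models. So $\kappa(\theta,\theta^\circ)\ge k$.

On the other hand, every model without inheritance satisfies $\eta(h\,Q(h^k))=\eta(h^2)\eta(h^k)$. This is a relation between moments of order at most $k$. Under $\theta$ its two sides differ by $\gamma(\eta(h^2)-1)>0$. So $\kappa(\theta,\theta')\le k$ for every $\theta'$ without inheritance, and Theorem 3.1 applies. ∎

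## 4. Appendix

### 4.1. Technical probability lemma

For positive functions, let $d_H(f,f')=\log\max(f/f')-\log\min(f/f')$. This distance satisfies $d_H(f_1f_2,f_1'f_2')\le d_H(f_1,f_1')+d_H(f_2,f_2')$. By Birkhoff's theorem [Bir57] and the Perron–Frobenius theorem, there is $\rho\in(0,1)$ such that
$$d_H(Qf,Qf')\le\rho\,d_H(f,f'),\qquad|Q^jf-\eta(f)h|\le C\rho^j|f|.\tag{4.1}$$
The second bound holds for every $f$. Moreover $d_H(Qf,Qf')\le C$ for all non-zero $f,f'\ge0$. The bounds on $d_H$ also hold for the action of $Q$ on measures. We use the same $\rho$ for both models.

Let $\omega$ denote the positions in all generations $t\ge1$, and let $\eta_t$ be the empirical measure of generation $t\geq1$. Put $\Psi(\mu)=\mu Q/\mu(Q1)$ and $\eta_0=\Psi(\eta_1)$. With $\delta=N^{-1/2}\log N$, we call $\omega$ *regular* if $|\eta_t-\eta|\le\delta$ for $0\le t\le N^2$.

Under the conditional law $\mathbb P_\omega$, the positions of generation $0$ are i.i.d. with law $\eta_0$. Given these, the particles pick their parents independently. A particle at $x$ in generation $t-1$ picks a given particle at $y$ with probability
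$$\frac{Q(y,x)}{N\,\eta_tQ(x)}\in\Big[\frac cN,\frac CN\Big].\tag{4.2}$$

The leaves and their ancestors form a forest. We identify a vertex $a$ of this forest by its generation $s(a)$ and its set of leaves, and we denote its position by $x_a$. Let $m_s$ be the number of vertices in generation $s$, and $m_s(y)$ the number of those at $y$. Summing over the particles that can carry the vertices, we find that a given forest up to generation $t$, with given positions, has probability
$$\prod_{a\text{ leaf}}\eta_0(x_a)\prod_{a'\text{ child of }a}\frac{Q(x_a,x_{a'})}{N\,\eta_{s(a)}Q(x_{a'})}\ \prod_{s=1}^t\prod_{y\in E}\big(N\eta_s(y)\big)_{m_s(y)}.\tag{4.3}$$
This remains true if only a prescribed subset of generation $t-1$ has picked its parents.

**Lemma 4.1.** *The probability that $\omega$ is regular tends to $1$. For every $\omega$ and every fixed $j\ge2$, the following hold under $\mathbb P_\omega$.*

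*(a) Given the forest up to generation $s$, any $j$ vertices of that generation follow a prescribed sequence of partitions ending with $i$ blocks with probability at most $CN^{i-j}$. For $s<t\le s+N$, they have at most two ancestors in generation $t$ with probability at most $C((t-s)/N)^{j-2}$.*

*(b) If $n=o(N)$, then $\sum_t\mathbb E_\omega(m_t^j;\,m_t\ge2)\le CNn^{j-1}$ and $\mathbb P_\omega(m_{N^2}\ge2)\le n^2e^{-cN}$.*

*Proof.* Given generation $t$, the positions of generation $t-1$ are i.i.d. with law $\Psi(\eta_t)$, whose entries are at least $\min K$. Let $\delta'=N^{-1/2}(\log N)^{3/4}$. By Hoeffding's inequality, with probability tending to $1$ we have $d_H(\eta_{t-1},\Psi(\eta_t))\le C\delta'$ for all $t\le2N^2+1$. Then $d_H(\eta_{2N^2},\eta)\le C$, and $d_H(\eta_{t-1},\eta)\le\rho\,d_H(\eta_t,\eta)+C\delta'$ for $t\le 2N^2$. So $\omega$ is regular.

In (a), the loss of each block requires some lineage to pick a specified particle, which has probability at most $C/N$. There are at most $C(t-s)^{j-i}$ sequences of length $t-s$ that end with $i$ blocks. This proves (a).

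For (b), use (4.2) and Bonferroni's inequality. The $i$-th lineage of a generation picks the parent of an earlier one with probability at least
$$(i-1)\frac cN-\binom{i-1}2\frac{C^2}{N^2}\ge\frac{c(i-1)}{2N}.$$
Thus $\mathbb E_\omega(m_t-m_{t+1})\ge cN^{-1}\mathbb E_\omega(m_t^2;m_t\ge2)$. Sum over $t$ and use $m_t\le n$. Finally, two lineages merge with probability at least $c/N$ in each generation. ∎

### 4.2. Proof of Lemma 2.1

After discarding leaves, we may assume that $n=o(N)$. Let $\tau$ be the tree defining $\mathfrak m$, and number its $j$ leaves. We may assume that its root has at least two children.

If $\mathfrak m=M(\tau)$, then $j=k$ and we set $L=1$. If $\mathfrak m=M^\infty(\tau)$, then $j=k+1$ and we set $L=\lfloor N/n\rfloor$. In both cases $nL\le N$, $L=o(N)$ and
$$\Lambda:=n^jLN^{1-j}\to\infty.$$
For a $j$-tuple $I$ of distinct leaves, let $T_I$ be the tree of particles joining $I$ to its most recent common ancestor. Let $Y$ count the pairs $(I,s)$, $0\le s<L$, for which $T_I$ has the labelled shape $\tau_s$. We set $\widehat{\mathfrak m}=Y/\Lambda$. The estimates below are uniform over regular $\omega$.

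*Mean.* By (4.2), the position of a lineage is a Markov chain whose kernels are within $O(\delta)$ of $\Gamma(x,y)=\eta(y)Q(y,x)/\eta(x)$. The positive kernel $\Gamma$ is a strict contraction in total variation. So the law of the position in generation $s$ is
$$\eta\Gamma^s(y)+O(\delta)=\eta(y)\,Q^s1(y)+O(\delta).$$
Up to generation $s<L$, the $j$ lineages stay distinct and can be coupled with independent chains, except on an event of probability $O(L/N)$.

Suppose that they are distinct in generation $s$, with positions $x_1,\dots,x_j$. The computation that gave (4.3) shows that they then complete the shape $\tau$ with probability
$$\frac{N^{1-j}(1+O(\delta))}{\eta(x_1)\cdots\eta(x_j)}\sum\eta(x_{\rm root})\prod_{a'\text{ child of }a}Q(x_a,x_{a'}),$$
where the sum runs over the positions of the other vertices of $\tau$. Therefore $T_I$ has shape $\tau_s$ with probability $N^{1-j}(M(\tau_s)+o(1))$, uniformly in $s<L$. This gives $\mathbb E_\omega Y/\Lambda\to\mathfrak m(\theta)$.

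*Variance.* Two disjoint trees of particles involve different parental choices, which are independent. So the configurations with $T_I\cap T_{I'}=\emptyset$ contribute at most $(\mathbb E_\omega Y)^2$ to $\mathbb E_\omega Y^2$.

If $T_I$ and $T_{I'}$ meet, their union is a tree of height at most $CL$, with $i$ leaves for some $j\le i\le2j$. There are $L$ choices for the shape of $T_I$, and at most $CL$ ways to attach each further leaf. By Lemma 4.1(a), these configurations contribute at most
$$C\sum_{i=j}^{2j}n^iL^{1+i-j}N^{1-i}\le C\Lambda.$$
So the variance of $\widehat{\mathfrak m}$ under $\mathbb P_\omega$ tends to $0$. ∎

### 4.3. Proof of Equation (3.1)

Set $p=n/N$. Since $\beta_N=np^{\kappa-1}=Np^\kappa$ is bounded, we have $p=O(N^{-1/\kappa})$. Set
$$\ell=\lceil(\log N)^2\rceil,\qquad\varepsilon=\delta+p^{\kappa+1}.$$
We write $A\lesssim A'$ for $A\le C\ell^CA'$. We shall compare both models with one reference process, up to generation $N^2$.

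#### 4.3.1. Description of the reference process

We reveal the forest one edge at a time. To build generation $t$, we give independent uniform marks in $[0,1]$ to the vertices of generation $t-1$. They pick their parents in increasing order of their marks.

Consider the step at which a vertex $w$, with mark $r$, is about to pick. Let $\mathcal O$ be the $\sigma$-field generated by the marks and the forest revealed so far. It contains no position of a vertex. A *candidate* is a pair $(v,w)$, where $v$ is a vertex already present in generation $t$. We set
$$\alpha(v,w)=N\,\mathbb P_\omega(w\text{ picks }v\mid\mathcal O)\in[c,C].$$
At this step, $m_t(y)$ counts only the vertices already present.

We distinguish two kinds of steps, with the following parameters.

| step | generations | $s_0$ | $s_1$ | $\varphi$ | $k_*$ |
|---|---|---|---|---|---|
| shallow | $t\le2\ell$ | $0$ | $0$ | $1$ | $\kappa$ |
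| deep | $t>2\ell$ | $t-2\ell$ | $t-\ell$ | $h$ | $\kappa+1$ |

By the definition of $\kappa$, in both cases
$$\eta(f_\sigma[\varphi])\text{ is the same for both models whenever $\sigma$ has fewer than $k_*$ leaves.}\tag{4.4}$$

For a complex parameter $z$, define functions on $E$ by
$$U_{s_0}=z\varphi,\qquad U_s=1-e^{-QU_{s-1}}\quad(s_0<s<t),\qquad U_t=1-e^{-rQU_{t-1}}.$$
For a suitable $z$, $U_s(y)$ will approximate the fraction of the particles at $y$ that are ancestors of the sample. For $s<t$ we have $U_s=QU_{s-1}+O(|U_{s-1}|^2)$, and the powers of $Q$ are bounded. By induction, for $|z|\le c/\ell$,
$$|U_s(z)|\le C|z|\quad(s\le t),\qquad\eta(U_{t-1}(z))=z+O(\ell|z|^2).\tag{4.5}$$

For a vertex $a$ of the revealed forest, set $F_a=\varphi$ if $s(a)=s_0$, and
$$F_a=(1-U_{s(a)})\prod_{a'\text{ child of }a}QF_{a'}\qquad\text{if }s(a)>s_0.\tag{4.6}$$
This is a discrete analogue of the likelihood recursion for branching processes with hidden types [MMO07]. For a candidate $(v,w)$, put
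$$R(z)=\frac{\eta(F_v\,QF_w)}{\eta(F_v)\,\eta(F_w)}.\tag{4.7}$$
For $z\ge0$ this is an average of the numbers $Q(y,x)/\eta(x)$, so it lies in $[c,C]$. Replacing $F_v,F_w$ by positive functions $\widetilde F_v,\widetilde F_w$ changes it by at most $C\,d_H(F_v,\widetilde F_v)+C\,d_H(F_w,\widetilde F_w)$.

At a shallow step we set $z_*=p$. At a deep step, $z_*$ is the solution in $[0,2p]$ of
$$\eta(U_{t-1}(z_*))=m_{t-1}/N.$$
It exists by (4.5), and it is unique by monotonicity. We write $U'$ and $R'$ for the functions computed with $\theta'$. The number $z_*$ is always computed with $\theta$.

In the *reference process*, the marks are uniform, and $w$ picks each present vertex $v$ with probability $R(z_*)/N$. It picks a new parent with the remaining probability, which is at least $1/2$. The law $\bar P$ of this process does not depend on $\omega$.

#### 4.3.2. Technical lemmas

Given a candidate, attach $w$ to $v$ and keep the descendants of $v$ down to generation $s_0$. Call this tree $\tau$, and let $k\ge2$ be its number of leaves. A *branch point* is a vertex with at least two children. At a shallow step, set $D=t$. At a deep step, define $D$ so that $t-D$ is the smallest generation containing a branch point of $\tau$.

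**Lemma 4.2.** *We have*
$$|R(z_*)-R'(z_*)|\lesssim p^{k_*-k}\quad\text{if }k<k_*,\qquad|R(z_*)-R'(z_*)|\le C\ell p+C\rho^{D/\kappa}\quad\text{if }k=k_*.$$
*At a deep step, we also have $|\eta'(U'_{t-1}(z_*))-m_{t-1}/N|\lesssim p^{\kappa+1}$.*

*Proof.* Let $k\le k_*$, so that $\tau$ has $O(\ell)$ vertices. Each of the three integrals in (4.7) is a combination, with positive coefficients independent of $z$, of products of $O(\ell)$ factors $1-U_s(z)(y)$. By (4.5), after decreasing $c$, the function $R$ is analytic on $|z|\le c/\ell$ and
$$R(z)=R(0)+O(\ell|z|).\tag{4.8}$$

Call *form of degree $j$* a linear combination of the $f_\sigma[\varphi]$, over trees $\sigma$ with $j$ leaves and a common height, whose coefficients do not depend on the model. Applying $Q$ keeps the degree and raises the height by one. The product of two forms of the same positive height is a form, obtained by identifying the roots, and the degrees add.

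By induction, the coefficient of $z^j$ in $U_s$ is a form of degree $j$. Likewise, the coefficients of $z^j$ in $F_v$, $F_w$ and $F_vQF_w$ are forms of degree at most $k+j$. By (4.4), $R-R'$ vanishes to order at least $k_*-k$ at $0$. It is bounded on $|z|\le c/\ell$, so Schwarz's lemma gives the first bound. The same argument, applied to $\eta(U_{t-1})-\eta'(U'_{t-1})$, gives the last one.

Now let $k=k_*$. By (4.8) it is enough to treat $z=0$, and we may assume that $D\ge2\kappa$. List the generations containing a branch point of $\tau$, adding generation $0$ at a shallow step. This list has at most $\kappa$ elements and runs from $t-D$ to $t$. So two consecutive elements $s<s'$ satisfy $s'-s\ge D/\kappa$.

Each vertex $a$ of $\tau$ in generation $s'-1$ has a single line of descent to generation $s$. By (4.1), $d_H(F_a(0),h)\le C\rho^{D/\kappa}$. There are at most $\kappa$ such vertices: at a shallow step $k=\kappa$, and at a deep step $k=\kappa+1$ and generation $s$ contains a branch point.

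Replacing these $F_a(0)$ by $h$ changes $R(0)$ by $O(\rho^{D/\kappa})$. The result is a ratio of moments $M^\infty$ of trees with at most $\kappa$ leaves, so it is the same for both models. ∎

The next two lemmas hold under $\theta$. They also hold under $\theta'$, with $U'$ and $R'$ in place of $U$ and $R$. We fix a regular $\omega$ and set $u_s(y)=m_s(y)/(N\eta_s(y))$.

**Lemma 4.3.** *There is an event $\Omega_0$, with $\mathbb P_\omega(\Omega_0^c)\le N^{-10}$, on which at every step*
$$|u_s-U_s(z_*)|\lesssim\varepsilon\qquad(s_1<s\le t).$$

*Proof.* Let $u_{t,r}(y)$ be the fraction of the particles at $y$ in generation $t$ that are picked by vertices with marks less than $r$. Condition on the forest and its positions up to generation $t-1$. By (4.2), a given particle at $y$ is picked by none of these vertices with probability
$$\prod_{a:\,s(a)=t-1}\Big(1-\frac{r\,Q(y,x_a)}{N\,\eta_tQ(x_a)}\Big)=e^{-rQu_{t-1}(y)}+O(\delta).$$
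The number of particles picked at $y$ is a function of at most $N$ independent pairs (mark, parent), and each pair changes it by at most $1$. By the bounded differences inequality [McD89], it differs from its mean by more than $N\delta$ with probability at most $2e^{-2(\log N)^2}$. The same bound applies to the binomial variable $m_0(y)$.

Take a union bound over $y$, $t\le N^2$ and $r\in\{0,1/N,\dots,1\}$, and use monotonicity in $r$. We obtain an event $\Omega_0$ of the required probability on which, for all $t\le N^2$ and all $r$,
$$|u_0-p|\le C\delta,\qquad|u_{t,r}-(1-e^{-rQu_{t-1}})|\le C\delta.\tag{4.9}$$

Work on $\Omega_0$, fix a step, and let $e_s=u_s-U_s(z_*)$ for $s_0\le s<t$. Both terms are $O(p)$, so (4.9) gives
$$e_{s+1}=Qe_s+\xi_s,\qquad|\xi_s|\le Cp|e_s|+C\delta\qquad(s_0\le s<t-1).$$
At a shallow step $|e_0|\le C\delta$. Hence $\max|e_s|\le C\ell(\delta+p\max|e_s|)$, and so $\max|e_s|\le C\ell\delta$.

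At a deep step we only know that $|e_{s_0}|\le C$, but we control the other end of the window. We have $\eta(u_{t-1})=m_{t-1}/N+O(\delta)$. By the choice of $z_*$, and by Lemma 4.2 under $\theta'$, it follows that $|\eta(e_{t-1})|\le\varepsilon_1$ for some $\varepsilon_1$ with $\delta\le\varepsilon_1\lesssim\varepsilon$. Using $\eta Q=\eta$ and (4.1), we get
$$|\eta(e_s)|\le\varepsilon_1+\sum_{i\ge s}|\xi_i|,\qquad|e_s-\eta(e_s)h|\le C\rho^{s-s_0}+C\sum_{i<s}\rho^{s-i}|\xi_i|,$$
where $i$ ranges over $s_0\le i<t-1$.

Let $\gamma_s=\rho^{(s-s_0)/2}+\ell\varepsilon_1$ and $A=\max_s|e_s|/\gamma_s$. We have $\sum_{i\ge s}\gamma_i\le2\ell\gamma_s$ and $\sum_{i<s}\rho^{s-i}\gamma_i\le C\gamma_s$. Therefore $A\le C+Cp\ell A$, and so $A\le C$. For $s>s_1$ this gives $|e_s|\le C(\rho^{\ell/2}+\ell\varepsilon_1)\lesssim\varepsilon$.

For both kinds of steps, the case $s=t$ follows from the bound on $e_{t-1}$ and (4.9). ∎

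**Lemma 4.4.** *For every candidate with $k\le k_*$,*
$$(\alpha(v,w)-R(z_*))^2\lesssim\varepsilon^2+\mathbb P_\omega(\Omega_0^c\mid\mathcal O).$$

*Proof.* At a shallow step, let $V$ be the set of all vertices of $\tau$. At a deep step, let it be the set of those in generations greater than $s_1$. Let $\mathcal H$ be generated by $\mathcal O$ and the positions of the revealed vertices outside $V$. Define $\widetilde u_s$ like $u_s$, counting only the vertices outside $V$. It is $\mathcal H$-measurable, and $|\widetilde u_s-u_s|\le C/N$.

We read the conditional law of $(x_a)_{a\in V}$ from (4.3). Up to factors $1+O(\delta)$, a vertex $a\in V$ of generation $s\ge1$ contributes $N\eta(x_a)(1-\widetilde u_s(x_a))$ through the falling factorials, and a leaf contributes $\eta(x_a)$. Unless $a$ is $v$ or $w$, the edge to its parent cancels the factor $\eta(x_a)$, again up to $1+O(\delta)$. So, up to a factor $1+O(\ell\delta)$, the law of $(x_a)_{a\in V}$ given $\mathcal H$ is proportional to
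$$\eta(x_v)\eta(x_w)\prod_{a\in V,\ s(a)\ge1}\Big[(1-\widetilde u_{s(a)}(x_a))\prod_{a'\text{ child of }a}Q(x_a,x_{a'})\Big].$$
Here $w$ is not yet a child of $v$. On $\Omega_0$, Lemma 4.3 lets us replace each $\widetilde u_s$ by $U_s(z_*)$, with a total relative error $\lesssim\varepsilon$.

Under the resulting law, $x_v$ and $x_w$ are independent, with laws proportional to $\eta\widetilde F_v$ and $\eta\widetilde F_w$. At a shallow step $\widetilde F=F$. At a deep step, $\widetilde F$ follows the recursion (4.6), started from the indicators of the known positions in generation $s_1$. Then (4.1) gives
$$d_H(\widetilde F_v,F_v)+d_H(\widetilde F_w,F_w)\le C\rho^\ell\le\delta.$$

By (4.2), $N\,\mathbb P_\omega(w\text{ picks }v\mid\mathcal H)$ is the conditional mean of $Q(x_v,x_w)/\eta_tQ(x_w)$. Hence
$$|N\,\mathbb P_\omega(w\text{ picks }v\mid\mathcal H)-R(z_*)|\lesssim\varepsilon+\mathbf 1_{\Omega_0^c}.$$
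Condition on $\mathcal O$ and apply Jensen's inequality. ∎

#### 4.3.3. End of the proof

Let $\mathrm{KL}$ be the relative entropy, with respect to $\bar P$, of the law under $\mathbb P_\omega$ of the marked forest up to generation $N^2$. We use the chain rule and bound the entropy of each step by its $\chi^2$ divergence. The marks contribute nothing. The choice of a new parent contributes at most
$$2N^{-2}\Big(\sum_v|\alpha-R(z_*)|\Big)^2\le2N^{-1}\sum_v(\alpha-R(z_*))^2.$$
Since $R(z_*)\ge c$, under either model we obtain
$$\mathrm{KL}\le C\,\big\langle(\alpha-R(z_*))^2\big\rangle,\qquad\text{where }\langle Z\rangle=\frac1N\,\mathbb E_\omega\sum_{\text{candidates}}Z(v,w).\tag{4.10}$$

We now count candidates. Fix $j\ge2$ and $s<t\le s+2\ell$. Suppose that $v$ and $w$ have together at least $j$ descendants in generation $s$, where a vertex counts as its own descendant. The candidate is then determined by $j$ of them, split into two non-empty groups, one below $v$ and one below $w$. These $j$ vertices have at most two ancestors in generation $t$. By Lemma 4.1(a), the expected number of such candidates in generation $t$ is at most
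$$C\big((t-s)/N\big)^{j-2}\,\mathbb E_\omega(m_s^j;\,m_s\ge2).$$
We use this with $s=0$ at shallow steps. Otherwise we fix $t-s$ and sum over $t$ using Lemma 4.1(b). Taking $j=2$ and $t-s=1$ gives $\langle1\rangle\le Cn$. For each of the two kinds of steps, we also get
$$\langle\mathbf 1_{k\ge j}\rangle\lesssim\beta_N\,p^{\,j-k_*},\qquad\langle\mathbf 1_{k=k_*,\,D=i}\rangle\le C(i+1)^\kappa\beta_N.\tag{4.11}$$
At deep steps, the first bound uses $s=t-2\ell$ and the second uses $s=t-i-1$.

There are at most $N^4$ candidates. We apply Lemma 4.4 to those with $k\le k_*$, and the bound $\alpha,R(z_*)\le C$ to the others. Under $\theta$ this gives
$$\big\langle(\alpha-R(z_*))^2\big\rangle\lesssim n\varepsilon^2+N^{-7}+\beta_Np.$$
The right-hand side is $O(\ell N^{-1/\kappa}+N^{-7})$, so the left-hand side tends to $0$. In the same way, $\langle(\alpha-R'(z_*))^2\rangle\to0$ under $\theta'$.

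It remains to bound $\langle(R(z_*)-R'(z_*))^2\rangle$ under $\theta'$. We use Lemma 4.2 and (4.11).

* The candidates with $k>k_*$ contribute $\lesssim\beta_Np$.
* Those with a given $k<k_*$ contribute $\lesssim\beta_Np^{k-k_*}p^{2(k_*-k)}\le\beta_Np$.
* Those with $k=k_*$ contribute at most $o(1)+C\beta_N\sum_{i\ge0}(i+1)^\kappa\rho^{2i/\kappa}\le C\beta_N+o(1)$.

By (4.10), uniformly over regular $\omega$, we have $\mathrm{KL}=o(1)$ under $\theta$ and $\mathrm{KL}\le C\beta_N+o(1)$ under $\theta'$. The Bretagnolle–Huber inequality $d_{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ [BH79] then bounds the distance from each conditional law to $\bar P$.

We average over $\omega$ and use the triangle inequality. By Lemma 4.1, irregular $\omega$ and trees that are incomplete at generation $N^2$ contribute $o(1)$. This proves Equation (3.1). ∎
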